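# Safe Policy Improvement for Arbitrary POMDPs with a Tight, Horizon-Free Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe policy improvement (SPI) uses logged data to compute a policy that, with high probability, is not much worse than the policy that produced the data. For partially observable Markov decision processes (POMDPs), Simão, Suilen, and Jansen bound the loss of SPI with baseline bootstrapping on the history MDP. Their bound depends on the number of histories, which is infinite, and they obtain a finite bound by assuming that short histories suffice. We prove a finite bound for every POMDP. With $m$ episodes, count threshold $N$, and confidence $1-\delta$, the statistical loss relative to the range of returns is
$$O\left(\sqrt{\frac{\min\{\log|A|/(1-\gamma),\ \log(m/N)\}+\log(1/\delta)}{N}}\right).$$
It does not depend on the numbers of states, observations, or histories, and it stays bounded as the discount factor $\gamma$ tends to one. We keep the original policy constraint and change only how bootstrapped actions are weighted during evaluation. The output is a finite-state controller, and it is within the same error of the best policy that satisfies the constraint. A lower bound for all algorithms matches this rate up to a universal constant.

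## 1 Introduction

In offline reinforcement learning (RL), an agent has to choose a policy using only episodes recorded under a *behavior policy*. Since the new policy cannot be tried before deployment, one wants a guarantee that it loses at most a small amount $\zeta$ against the old one. This is the *safe policy improvement* problem (SPI; Thomas et al. 2015; Petrik et al. 2016). A standard method is SPI with baseline bootstrapping (SPIBB; Laroche et al. 2019), which changes the behavior policy only on state-action pairs seen more than $N$ times.

Simão, Suilen, and Jansen (2023) brought SPIBB to POMDPs by treating histories as states. Their main theorem (Theorem 2) gives the admissible loss
$$\zeta=\frac{4V_{\max}}{1-\gamma}\sqrt{\frac2N\log\frac{2|\mathcal H||A|2^{|Z|}}{\delta}}-(\text{estimated improvement}),\tag{1}$$
where $\mathcal H$, $A$, and $Z$ are the sets of histories, actions, and observations, and $V_{\max}$ bounds the performance. As $\mathcal H$ is infinite, so is (1). Their Corollary 1 is finite, but it assumes that every history is bisimilar to one of bounded length. They note that even the Tiger problem violates this assumption.

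**Our approach.** We work on the history MDP of an arbitrary POMDP and replace the first term of (1) by
$$166\,V\sqrt{\frac{d+\log(7/\delta)}{N}}+\gamma^LV,\qquad d=\min\left\{\frac{\log|A|}{1-\gamma},\ \log\frac mN\right\}.$$
Here $V$ is the range of returns, and $\gamma^LV$ accounts for rewards after the $L$ recorded steps. The proof controls errors along whole paths of the history tree, where variances telescope.

The earlier bounds can be made finite by cutting the history MDP off after $L$ steps. The table gives the order of the resulting statistical terms for large $N$ and fixed $\delta$.

| Bound | Statistical term, divided by $V$ |
|---|---|
| Simão et al. (2023) | $\frac1{1-\gamma}\sqrt{(\lvert Z\rvert+L\log(\lvert Z\rvert\lvert A\rvert))/N}$ |
| As stated by Wienhöft et al. (2023) and Engelen et al. (2026) | $\frac1{1-\gamma}\sqrt{L\log(\lvert Z\rvert\lvert A\rvert)/N}$ |
| This paper, upper and lower bound | $\sqrt{d/N}$ |

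**Scope.** Like (1), our bound uses counts of whole histories. When short histories are known to suffice, pooling counts as in the earlier Corollary 1 can permit more changes from the same data. We show that no method can retain that advantage while being safe on all POMDPs. Our contribution is theoretical, and we have not optimized the constants.

## 2 Background

### 2.1 POMDPs, History MDPs, and FSCs

A *POMDP* $\langle S,A,T,R,\gamma,Z,O\rangle$ has finite sets of states, actions, and observations, a transition function $T$, an observation function $O$, rewards $r_t=R(s_t,a_t)\in[R_{\min},R_{\max}]$, and a discount factor $\gamma\in[0,1)$. The initial state and observation have a fixed distribution. We assume $|A|\ge2$ and $R_{\min}<R_{\max}$, and put
$$V=\frac{R_{\max}-R_{\min}}{1-\gamma}.$$

The *history* at step $t$ is $h_t=z_0a_0\cdots z_t$, and we call $(h_t,a_t)$ a *pair*. A policy maps histories to distributions over actions. Its *performance* is $\rho(\pi)=E_\pi\sum_{t\ge0}\gamma^tr_t$, and $\rho_L(\pi)$ is the same sum restricted to $t<L$.

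Given $(h_t,a_t)$, the law of $(s_0,\dots,s_t,z_{t+1})$ does not depend on the policy. Histories are therefore the states of an MDP, the *history MDP*. We view it as a tree with an empty root, below which histories and pairs alternate.

A *finite-state controller* (FSC) has finitely many memory nodes. It draws an action based on its node and the current observation, and then updates its node deterministically. A $\kappa$-FSC has $\kappa$ nodes.

### 2.2 Baseline Bootstrapping on Histories

The dataset consists of $m$ independent episodes of the behavior policy $\pi_\beta$, each recorded at steps $0,\dots,L-1$. Episodes that end earlier are padded with an absorbing state. We write $\#(v)$ for the number of recorded episodes that visit the tree node $v$.

Fix an integer threshold $1\le N\le m$. A pair is *known* if its count exceeds $N$, and $K(h)$ is the set of known actions at $h$. Counts cannot increase along a path, so every pair below an unknown pair is unknown. The SPIBB policy class is
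$$\Pi_\beta=\{\pi:\ \pi(a\mid h)=\pi_\beta(a\mid h)\text{ whenever }a\notin K(h)\}.$$
It depends on the data and contains $\pi_\beta$.

## 3 SPIBB for Arbitrary POMDPs

**Formal problem statement.** We are given a $\kappa$-FSC $\pi_\beta$ and its dataset from an unknown POMDP. We seek an FSC $\pi_I\in\Pi_\beta$ such that $\rho(\pi_I)\ge\rho(\pi_\beta)-\zeta$ with probability at least $1-\delta$. Returning $\pi_\beta$ achieves this trivially, so we also require $\pi_I$ to be nearly optimal within $\Pi_\beta$.

### 3.1 Estimating the History MDP

The maximum likelihood history MDP $\tilde M$ runs for $L$ steps. It starts in $z_0$ with probability $\#(z_0)/m$ and moves from $(h,a)$ to $haz$ with probability $\#(haz)/\#(h,a)$. Its reward at $(h,a)$ is the average reward recorded there.

**Definition 1 (Estimated performance).** For $\pi\in\Pi_\beta$ and $\#(h)>0$, let
$$\tilde\pi(a\mid h)=\begin{cases}\dfrac{\#(h,a)}{\#(h)}&\text{if }a\notin K(h),\\[3mm]\dfrac{\pi(a\mid h)}{\pi_\beta(K(h)\mid h)}\cdot\dfrac{\sum_{a'\in K(h)}\#(h,a')}{\#(h)}&\text{if }a\in K(h).\end{cases}$$
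The *estimated performance* $\tilde\rho(\pi)$ is the performance of $\tilde\pi$ in $\tilde M$.

Since $\pi(K(h)\mid h)=\pi_\beta(K(h)\mid h)$, this defines a probability distribution. It never selects an unseen pair, and it values each unknown pair by the average return recorded from that pair. We use $\tilde\pi$ only for evaluation. The deployed policy is $\pi$.

Weighting unknown actions by their empirical frequencies is our only change to SPIBB. To see why it matters, suppose we kept the true probabilities and gave unseen pairs the value zero. Take one observation, $A=\{0,1\}$, a uniform $\pi_\beta$, $m\gg N$, and $2^j\gg m^2$. Let the first action $0$ pay $1$ once, and let the first action $1$ pay $1$ at every step from $j+2$ on. With high probability no two episodes share their first $j$ actions. From step $j$ on, every policy in $\Pi_\beta$ then leaves the data with probability $1/2$ per step, so action $1$ has estimated value at most $1/4$. SPIBB would choose action $0$ and lose almost $V/2$ for $\gamma$ near one.

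### 3.2 Applying SPIBB to the Estimated History MDP

Let $\pi_I$ maximize $\tilde\rho$ over $\Pi_\beta$. One backward pass through the recorded tree, which has $O(mL)$ nodes, computes it. At each history with $K(h)\neq\emptyset$, it puts the mass $\pi_\beta(K(h)\mid h)$ on one known action of largest estimated value.

**Theorem 1 (Uniform evaluation on the history MDP).** *Let $\delta\in(0,1)$ and*
$$\varepsilon=83\,V\sqrt{\frac{d+\log(7/\delta)}N},\qquad d=\min\left\{\frac{\log|A|}{1-\gamma},\ \log\frac mN\right\}.$$
*For every POMDP and behavior policy, with probability at least $1-\delta$,*
$$|\rho_L(\pi)-\tilde\rho(\pi)|\le\varepsilon\quad\text{for all }\pi\in\Pi_\beta.$$
*If each $r_t$ is determined by $h_{t+1}$ and the $L$-step discounted return lies in an interval of length $V'$, the same holds with $V'$ in place of $V$ and $\log(m/N)$ in place of $d$.*

The proof restricts attention to the deterministic subtree of nodes with *expected* count at least $N/2$. Along any path in this subtree, the ratio of estimated to true transition probabilities is governed by a martingale with total variance $O(1/N)$, whatever the length of the path. Episodes that leave the subtree at a node are treated as one group, which removes $|Z|$. Actions with counts near the threshold cause a selection bias, which we charge to the probability of falling back to $\pi_\beta$. Appendix A gives the full proof.

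**Theorem 2 ($\zeta$-bound for arbitrary POMDPs).** *With probability at least $1-\delta$, we have $\rho(\pi_I)\ge\rho(\pi_\beta)-\zeta$ with*
$$\zeta=2\varepsilon+\gamma^LV-\tilde\rho(\pi_I)+\tilde\rho(\pi_\beta),$$
*and also*
$$\rho(\pi_I)\ge\max_{\pi\in\Pi_\beta}\rho(\pi)-2\varepsilon-\gamma^LV.$$
*The term $\gamma^LV$ can be dropped if every episode ends within $L$ steps.*

*Proof.* The expected discounted rewards of two policies from step $L$ on differ by at most $\gamma^LV$, and they agree if every episode has ended. On the event of Theorem 1, every $\pi\in\Pi_\beta$ thus satisfies
$$\rho(\pi_I)-\rho(\pi)\ge\tilde\rho(\pi_I)-\tilde\rho(\pi)-2\varepsilon-\gamma^LV.$$
Take $\pi=\pi_\beta$ for the first claim, and use $\tilde\rho(\pi_I)\ge\tilde\rho(\pi)$ for the second. ∎

Both terms in $d$ are useful. The term $\log(m/N)$ makes $\varepsilon/V$ bounded independently of the POMDP and of $\gamma$. The other term keeps $\varepsilon$ bounded as $m$ grows. In particular, if $\pi_\beta$ has full support, then for fixed $N$ all reachable pairs of the first $L$ steps eventually become known. The second guarantee then holds against all policies.

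### 3.3 From the History MDP to an FSC

**Proposition 1 (Controller size).** *The policy $\pi_I$ is an FSC with at most $\kappa+1+Lm/N$ nodes.*

*Proof.* Add to the nodes of $\pi_\beta$ the root, as the new initial node, and all known pairs. There are at most $m/N$ known pairs per step. A new node and the current observation determine the history $h$, and hence the node that $\pi_\beta$ would occupy. Draw $a\sim\pi_I(\cdot\mid h)$. If $(h,a)$ is known, move to it. Otherwise move to the next node of $\pi_\beta$ and follow $\pi_\beta$ from then on. This is correct because all later pairs are unknown. ∎

## 4 Tightness Analysis

The proofs for this section are in Appendix B.

**The rate is optimal.** The lower bound needs only one observation.

**Theorem 3 (Matching lower bounds).** *Let $|A|\ge2$, $\gamma\in[0,1)$, $L\ge1/(1-\gamma)$, $m\ge128N$, and $\delta\le1/16$. Let rewards lie in $[0,1]$, and put*
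$$\varepsilon_0=\frac V{1200}\min\left\{1,\sqrt{\frac{d+\log(7/\delta)}N}\right\}.$$
*There is an FSC $\pi_\beta$ with the following properties.*

1. *For every algorithm, possibly randomized, there is a POMDP on which its output $\hat\pi$ satisfies $\rho(\hat\pi)\le\max_{\pi\in\Pi_\beta}\rho(\pi)-\varepsilon_0$ with probability greater than $\delta$.*
2. *If $N\ge d+\log(7/\delta)$, there is a POMDP on which $\rho(\pi_I)\le\rho(\pi_\beta)-\varepsilon_0$ with probability greater than $\delta$.*

By part 1, no algorithm improves the statistical term in the near-optimality guarantee by more than a constant factor. By part 2, the safety guarantee is tight for $\pi_I$ whenever it is nontrivial.

**Pooled counts require an assumption.** One might hope for the same guarantees with counts taken over the memory nodes and observations of $\pi_\beta$. This is impossible.

**Proposition 2 (No guarantee from pooled counts).** *Let $\pi_\beta$ be the uniform memoryless policy on two actions and one observation. For all $m$ and $L$, there are two POMDPs $\mathcal M_0,\mathcal M_1$ with a common discount factor and common reward bounds, where $\mathcal M_0$ has one state, such that the following holds. Any algorithm that is within $V/400$ of optimal on $\mathcal M_0$ with probability at least $0.9$ loses at least $V/16$ against $\pi_\beta$ on $\mathcal M_1$ with probability at least $0.8$.*

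Both pooled counts have mean $mL/2$ here, so they can exceed any given threshold.

## 5 Related Work

The closest work is Simão et al. (2023), whose policy constraint and form of guarantee we use. Wienhöft et al. (2023) state SPIBB bounds that are logarithmic in the number of states. Engelen et al. (2026) sharpen the step from model error to performance loss, and they treat abstracted observations at an additional loss that depends on the quality of the abstraction. These bounds need a finite state space and retain the extra factor $1/(1-\gamma)$.

Sharma et al. (2025) deviate from the behavior policy only at frequently visited pairs and use recorded returns elsewhere. Their MDP bound depends on the number of known pairs rather than the number of states, and it also has the factor $1/(1-\gamma)$. Definition 1 is close to their idea. It is also close to SPIBB with an estimated baseline (Simão et al. 2020) and to importance sampling with an estimated behavior policy (Hanna et al. 2019). Our contribution is the tight uniform analysis.

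Ren et al. (2021) prove nearly horizon-free bounds for finite MDPs in which all pairs are covered. Their optimization bound has a lower-order term linear in the number of states. Zhang and Jiang (2025) and Jajoo (2026) prove exponential lower bounds for off-policy evaluation in POMDPs. These are consistent with Theorem 1, because policies in $\Pi_\beta$ deviate only at frequent histories.

Several ingredients of our proofs are classical. The path martingale is that of the product-limit estimator (Kaplan and Meier 1958; Gill 1980). Comparing a policy with the uniform one goes back to Kearns et al. (1999). The lower bounds combine bandit testing arguments (Mannor and Tsitsiklis 2004) with the encoding of arms as action sequences (Krishnamurthy et al. 2016).

## 6 Conclusions

Baseline bootstrapping on histories has a finite guarantee in every POMDP, and we have determined its rate up to a universal constant. The sharp constant remains open, as does the smallest controller that attains this rate.

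## Appendix A: Proof of Theorem 1

We write $\Pr$ and $\mathbb E$ for the randomness of the dataset. The symbols $P_\pi$ and $E_\pi$ refer to a fresh episode of $\pi$, with the dataset fixed, and $\tilde P_\pi$ refers to $\tilde\pi$ in $\tilde M$.

We use the Chernoff bounds, the maximal inequalities of Doob and Ville, and Freedman's (1975) inequality. The last states that a martingale starting at zero, with increments bounded by $b$ in absolute value and total conditional variance at most $\sigma^2$, ever reaches $x>0$ with probability at most $\exp(-x^2/(2\sigma^2+2bx/3))$. In particular,
$$b\le\frac{10}{3N},\quad\sigma^2\le\frac{25}{6N},\quad x\le\frac14\quad\Longrightarrow\quad\text{this probability is at most }e^{-Nx^2/10}.\tag{2}$$

### A.1 The core of the history tree

Fix a step $t<L$ and a payoff $Y\in[0,1]$ that is a function of $(h_t,a_t,r_0,\dots,r_t)$. Cut the tree so that the pairs at step $t$ are its leaves. Let $J(\pi)=E_\pi Y$. Let $\tilde J(\pi)$ be the expectation under $\tilde P_\pi$ of the average recorded payoff at the leaf reached. Put
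$$W=\min\{|A|^{t+1},\,2m/N\}\ge2.$$

We identify a node with the event that an episode visits it. For an event $E$, let $\#(E)$ be its count, $\mu(E)=mP_{\pi_\beta}(E)$ its expected count, and $\varphi(E)=\#(E)/\mu(E)$. We discard nodes with $\mu=0$. Almost surely, neither the data nor any policy in $\Pi_\beta$ visits them.

The *core* consists of the nodes with $\mu(v)\ge N/2$. It is deterministic, contains the root, and is closed under taking ancestors. Let $\ell$ be the last core node of an episode. An *exit* of a core node is a child outside the core, and an exit is *crowded* if its count exceeds $N$. For a core history $h$, let $C(h)$ be the union of its core children. We also write $K(h)$ for the union of its known children.

For a core node $v$, list the nodes from the root to $v$, and insert $C(h)$ between each history $h$ and its child on the list. This gives the *chain* $E_0\supseteq\dots\supseteq E_k=v$. Let $\Gamma(v)$ be the product of $\varphi(E_j)/\varphi(E_{j-1})$ over all steps of the chain, except those from some $C(h)$ to a pair.

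Indexing the recorded episodes by $i$, define
$$g(v)=E_{\pi_\beta}[Y\mathbf 1\{\ell=v\}\mid v],\qquad\tilde g(v)=\frac1{\#(v)}\sum_iY_i\mathbf 1\{\ell_i=v\}.$$
If $v$ is the root or a pair, let $y(v)=\sum_c\#(c)/\mu(v)$, summed over its crowded exits. If $v$ is a history, let $y(v)=0$.

The *path error* $\xi(v)$ is the largest of the following quantities over all nodes $u$ from the root to $v$, inclusive, capped at $1/4$:

- **(a)** $|\varphi(u)-1|$ and, if $u$ is a history, $|\varphi(c)-1|$ for every core child $c$ of $u$;
- **(b)** $|\Gamma(u)-1|$;
- **(c)** the sum of $g-\tilde g$ over the path from the root to $u$;
- **(d)** three times the sum of $y$ over that path;
- **(e)** the indicator that $u$ is a history with a crowded exit.

If $\#(v)=0$, we set $\xi(v)=1/4$, as (a) dictates. The path error is nondecreasing along paths and does not depend on the evaluated policy.

### A.2 Concentration along one path

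**Lemma 1.** *Every core node $v$ satisfies $\mathbb E\exp(N\xi(v)^2/20)\le6W$.*

*Proof.* We show that
$$\Pr(\xi(v)>x)\le5We^{-Nx^2/10}\quad\text{for all }x>0.\tag{3}$$
Integrating this tail bounds the expectation by $1+5W\le6W$. Inequality (3) is trivial unless $x<1/4$ and $Nx^2>10$, so assume both. Then $N>160$.

Let $(E_j)$ be the chain of $v$. Write $\mu_j=\mu(E_j)$, $n_j=\#(E_j)$, and $q_j=\mu_j/\mu_{j-1}$. Given which episodes belong to $E_0,\dots,E_{j-1}$, each of the $n_{j-1}$ episodes in $E_{j-1}$ belongs to $E_j$ independently with probability $q_j$.

*Term (a).* The sequence $\varphi(E_j)$ is a martingale, and $n_k$ is binomial with mean at least $N/2$. Doob's inequality for $e^{\pm s\varphi(E_j)}$ and the Chernoff computation give
$$\Pr\big(\max_j|\varphi(E_j)-1|>x\big)\le2e^{-Nx^2/6}.\tag{4}$$
The nodes in (a) that are off the path are pairwise disjoint core events, so there are at most $2m/N$ of them. There are also at most $(t+1)|A|\le|A|^{t+1}$ of them. By the Chernoff bound, they contribute at most $2We^{-Nx^2/6}$.

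*Term (b).* Let $\Gamma_j$ be the partial products of $\Gamma(v)$, with $\Gamma_0=1$. Stop at the first $j$ with $|\Gamma_j-1|>x$ or $\varphi(E_j)<3/4$. At a step included in the product,
$$\Gamma_j-\Gamma_{j-1}=\sum_{i\in E_{j-1}}\frac{\Gamma_{j-1}\,(\mathbf 1\{i\in E_j\}-q_j)}{n_{j-1}q_j}.$$
Reveal the summands one at a time. Before stopping, $\Gamma_{j-1}\le5/4$ and $n_{j-1}q_j\ge\frac34\mu_j\ge\frac38N$. The summands are thus martingale differences bounded by $10/(3N)$. Their conditional variances at step $j$ add up to
$$\frac{\Gamma_{j-1}^2(1-q_j)}{n_{j-1}q_j}\le\frac{25}{12}\left(\frac1{\mu_j}-\frac1{\mu_{j-1}}\right).$$
The sum over $j$ telescopes to at most $25/(6N)$. By (2), outside the event in (4), term (b) contributes at most $2e^{-Nx^2/10}$.

*Term (c).* Let $v_0,\dots,v_p=v$ be the nodes of the path. At stage $j$, go through the episodes that visit $v_j$ one at a time. Reveal whether the episode continues along the path, and reveal its whole record if it does not or if $j=p$. Stop before any stage with $\varphi(v_j)<3/4$.

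The terms $(g(v_j)-Y_i\mathbf 1\{\ell_i=v_j\})/\#(v_j)$ are martingale differences bounded by $8/(3N)$, and those of stage $j$ sum to $g(v_j)-\tilde g(v_j)$. For $j<p$ we have $g(v_j)\le1-\mu(v_{j+1})/\mu(v_j)$, so stage $j$ has conditional variance at most
$$\frac{g(v_j)}{\#(v_j)}\le\frac43\left(\frac1{\mu(v_{j+1})}-\frac1{\mu(v_j)}\right).$$
Stage $p$ has variance at most $1/(4\#(v))\le2/(3N)$, so the total is at most $10/(3N)$. By (2), outside the event in (4), term (c) contributes at most $e^{-Nx^2/10}$.

*Terms (d) and (e).* An exit $c$ has $\mu(c)<N/2$. Size-biasing and the Chernoff bound give
$$\mathbb E\big[\#(c)\mathbf 1\{\#(c)>N\}\big]=\mu(c)\Pr\big(\mathrm{Bin}(m-1,\mu(c)/m)\ge N\big)\le\mu(c)e^{-N/6}.$$
Exits are pairwise disjoint, so their expected counts sum to at most $m$. At most $t+1$ nodes on the path can have $y\ne0$, and each has $\mathbb Ey\le e^{-N/6}$. Hence
$$\mathbb E\sum_jy(v_j)\le\min\{t+1,\,2m/N\}\,e^{-N/6}\le We^{-N/6},$$
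and by Markov's inequality (d) contributes at most $3We^{-N/6}/x$.

Likewise, an exit $c$ is crowded with probability at most $\mu(c)e^{-N/6}/N$. Summing over the exits of the histories on the path, (e) contributes at most $\min\{(t+1)|A|/2,\,m/N\}e^{-N/6}\le\frac12We^{-N/6}$.

Since $3/x<\sqrt N$ and $N>160$, we have $(3/x+1/2)e^{-N/6}\le\frac12e^{-N/160}\le\frac12e^{-Nx^2/10}$. All contributions together are at most $(5+2.5W)e^{-Nx^2/10}$, which gives (3) because $W\ge2$. ∎

### A.3 From path errors to evaluation errors

The next lemma holds for every fixed dataset.

**Lemma 2.** *Every $\pi\in\Pi_\beta$ satisfies $J(\pi)-\tilde J(\pi)\le13\sqrt{E_\pi\,\xi(\ell)^2}$.*

*Proof.* Call a core node *regular* if $\xi(v)<1/4$. Ancestors of regular nodes are regular. A regular history $h$ has no crowded exit, so $K(h)\subseteq C(h)$.

*Step 1: staying on known pairs.* Let $X(v)$ be the sum of $\log(1/\pi_\beta(K(h)\mid h))$ over the histories $h$ at which the path to $v$ takes a known action. Under $\pi$, the running product of the factors
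$$\frac{\mathbf 1\{a_s\in K(h_s)\}}{\pi_\beta(K(h_s)\mid h_s)},\qquad s=0,1,\dots,$$
with $0/0=0$, is a nonnegative supermartingale starting at one. The known actions of an episode form an initial segment, so $e^{X(\ell)}$ is one of its values. Ville's inequality gives $P_\pi(X(\ell)>x)\le e^{-x}$, and hence
$$E_\pi X(\ell)^2\le2.\tag{5}$$

*Step 2: probabilities of regular nodes.* Define
$$\lambda(v)=\max\big\{0,\ 1-\xi(v)\big(3+\tfrac83X(v)\big)\big\}.$$
This lies in $[0,1]$ and is nonincreasing along paths. We claim that
$$\tilde P_\pi(v)\ge\lambda(v)P_\pi(v)\quad\text{for every regular }v.\tag{6}$$

Assume $P_\pi(v)>0$ and write $\xi=\xi(v)$. On an edge $v'\to c$ given by an observation or an unknown action, the ratio of estimated to true probability is $\varphi(c)/\varphi(v')$. For a known action at $h$, it is $\varphi(K(h))/\varphi(h)$. Let $u$ be the history at which the path first takes an unknown action, or $u=v$ if there is none. All later actions are unknown, so
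$$\frac{\tilde P_\pi(v)}{P_\pi(v)}=\Gamma(u)\cdot\frac{\varphi(v)}{\varphi(u)}\cdot\prod_h\frac{\varphi(K(h))}{\varphi(C(h))},$$
where $h$ ranges over the histories counted in $X(v)$.

The first factor is at least $1-\xi$. The second is at least $(1-\xi)/(1+\xi)\ge1-2\xi$. For the third, put $\alpha=(1+\xi)/(1-\xi)$, so that $0\le\alpha-1\le8\xi/3$. At a given $h$, let
$$o=\frac{\mu(C(h)\setminus K(h))}{\mu(K(h))},\qquad\tilde o=\frac{\#(C(h)\setminus K(h))}{\#(K(h))}.$$
By (a), $\tilde o\le\alpha o$, and Bernoulli's inequality gives $1+\tilde o\le(1+o)^\alpha$. Also $1/(1+o)\ge\pi_\beta(K(h)\mid h)$. Therefore
$$\frac{\varphi(K(h))}{\varphi(C(h))}=\frac{1+o}{1+\tilde o}\ge(1+o)^{1-\alpha}\ge\pi_\beta(K(h)\mid h)^{\alpha-1}.$$
The whole ratio is at least $(1-\xi)(1-2\xi)e^{-8\xi X(v)/3}\ge\lambda(v)$, which proves (6).

*Step 3: leaving the core.* Let $v$ be regular. Each of its exits $c$ is reached by an observation or an unknown action. Its conditional probability given $v$ is thus $\mu(c)/\mu(v)$ under $P_\pi$ and $\#(c)/\#(v)$ under $\tilde P_\pi$. In particular,
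$$P_\pi(v)g(v)\le P_\pi(\ell=v).\tag{7}$$

Below an uncrowded exit, $\pi$ coincides with $\pi_\beta$. A crowded exit has $\mu(c)\le\#(c)$, so the crowded exits have total conditional probability at most $y(v)$ under $P_\pi$. Hence
$$E_\pi[Y\mathbf 1\{\ell=v\}]\le P_\pi(v)\big(g(v)+y(v)\big).\tag{8}$$

Below an uncrowded exit, $\tilde P_\pi$ follows the empirical frequencies, so its expected payoff is the average of $Y_i$ over the episodes through that exit. The episodes through crowded exits contribute at most $y(v)/\varphi(v)\le\frac43y(v)$ to $\tilde g(v)$. Payoffs are nonnegative, so by (6) the event $\{\ell=v\}$ contributes to $\tilde J(\pi)$ at least
$$\tilde P_\pi(v)\max\{0,\tilde g(v)-\tfrac43y(v)\}\ge P_\pi(v)\big(\lambda(v)\tilde g(v)-\tfrac43y(v)\big).\tag{9}$$
If $v$ is a leaf, it has no exits, and (7)–(9) follow directly from the definitions and (6).

*Step 4: summation.* By (8) and (9),
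$$J(\pi)-\tilde J(\pi)\le P_\pi(\ell\text{ is not regular})+\sum_{v\text{ regular}}P_\pi(v)\Big[(1-\lambda)g+\lambda(g-\tilde g)+\tfrac73y\Big](v).$$
The first probability is at most $4E_\pi\xi(\ell)$. By (7), the terms $(1-\lambda)g$ contribute at most $E_\pi[\xi(\ell)(3+\frac83X(\ell))]$.

The other two contributions are expectations of sums over the regular nodes of an episode, which form an initial segment of its path. On that segment, all partial sums of $g-\tilde g$ are at most $\xi(\ell)$ by (c). Since $\lambda$ is nonincreasing with values in $[0,1]$, summation by parts gives $\sum\lambda(g-\tilde g)\le\xi(\ell)$. By (d), also $\frac73\sum y\le\xi(\ell)$.

The Cauchy–Schwarz inequality and (5) now give
$$J(\pi)-\tilde J(\pi)\le\big(9+\tfrac83\sqrt2\big)\sqrt{E_\pi\xi(\ell)^2}\le13\sqrt{E_\pi\xi(\ell)^2}.\qquad∎$$

### A.4 Uniformity over policies and steps

**Lemma 3.** *The error $D=\sup_{\pi\in\Pi_\beta}|J(\pi)-\tilde J(\pi)|$ satisfies $\mathbb E\exp(ND^2/3380)\le12W^2$.*

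*Proof.* Let $D_+=\sup_\pi\max\{0,J(\pi)-\tilde J(\pi)\}$ and $f(v)=\exp(N\xi(v)^2/20)$. Since $3380=13^2\cdot20$, Lemma 2 and Jensen's inequality give
$$\exp(ND_+^2/3380)\le\sup_\pi E_\pi f(\ell).$$
We bound the right side in two ways.

First, $f$ is nondecreasing along paths, so $f(\ell)$ is at most the sum of $f$ over the core nodes that have no core child. These nodes are pairwise disjoint, so there are at most $2m/N$ of them.

Second, the probability of a leaf under any policy is at most $|A|^{t+1}$ times its probability under the uniform policy, and $\ell$ is a function of the leaf.

Each way bounds the supremum by a deterministic weighted sum of values of $f$, and one of the two has total weight at most $W$. Lemma 1 gives $\mathbb E\exp(ND_+^2/3380)\le6W^2$.

Both $P_\pi$ and $\tilde P_\pi$ are probability distributions on leaves, so replacing $Y$ by $1-Y$ reverses the sign of $J-\tilde J$. Adding the two bounds proves the lemma. ∎

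*Proof of Theorem 1.* For $t<L$, apply Lemma 3 to $Y=(r_t-R_{\min})/(R_{\max}-R_{\min})$, and call the error $D_t$. Set $D_t=0$ for $t\ge L$. Let $W_t=\min\{|A|^{t+1},2m/N\}$ and $\omega_t=(1-\gamma)\gamma^t$. Then
$$\sup_{\pi\in\Pi_\beta}|\rho_L(\pi)-\tilde\rho(\pi)|\le V\sum_t\omega_tD_t\le V\Big(\sum_t\omega_tD_t^2\Big)^{1/2}.$$
By convexity of the exponential and Lemma 3,
$$\mathbb E\exp\left(\sum_t\omega_t\Big(\frac{ND_t^2}{3380}-\log(12W_t^2)\Big)\right)\le1.$$
Since $\sum_t\omega_t(t+1)=1/(1-\gamma)$, we have $\sum_t\omega_t\log(12W_t^2)\le2d+\log48$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_t\omega_tD_t^2\le\frac{3380}N\Big(2d+\log\frac{48}\delta\Big)\le\frac{83^2}N\Big(d+\log\frac7\delta\Big).$$
This proves the first claim.

For the second claim, take $t=L-1$ and let $Y$ be the $L$-step return, rescaled to $[0,1]$. For $s<L-1$, the reward $r_s$ is a function of $h_{s+1}$, so its recorded average at $(h_s,a_s)$ equals its expectation under the estimated transitions. Thus $\tilde J$ is $\tilde\rho$ under the same rescaling. Apply Markov's inequality to Lemma 3, with $W\le2m/N$. ∎

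## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Theorem 3

**Setup.** Let $k=\lceil1/(2(1-\gamma))\rceil$. Then $k\le1/(1-\gamma)\le L$ and $\gamma^{k-1}\ge1/2$. Put
$$p=\min\Big\{k\lfloor\log_2|A|\rfloor,\ \Big\lfloor\log_2\frac m{64N}\Big\rfloor\Big\}\ge1,\qquad B=2^p,\qquad u=\log\frac B\delta\ge\log32.$$
We have $\lfloor x\rfloor\ge x/2$ for $x\ge1$, and $\lfloor x\rfloor-6\ge x/8$ for $x\ge7$. It follows that
$$\tfrac18\big(d+\log(7/\delta)\big)\le u\le d+\log(1/\delta).\tag{10}$$

Choose a product set $\{w_0,\dots,w_{B-1}\}\subseteq A^k$ of $B$ action words, with factors whose sizes are powers of two. The behavior policy plays each $w_j$ with $j\ge1$ with probability $32N/m$. It plays $w_0$ with the remaining probability, which is at least $1/2$. Afterwards it repeats a fixed action. This policy is an FSC.

All our POMDPs have one observation. The hidden state stores the first $k$ actions and, for each $w\in A^k$, an independent bit with mean $\theta_w$ drawn at the start. Rewards are zero before step $k-1$, and from then on they equal the bit of the word played. A policy that plays $w$ with probability $x_w$ therefore has performance $\gamma^{k-1}V\sum_wx_w\theta_w$.

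**Part 1.** Let $\Delta=\min\{1/4,\sqrt{u/N}/32\}$. In model $0$, set $\theta_{w_0}=1/2+\Delta$ and all other means to $1/2$. Model $j\ge1$ differs only in that $\theta_{w_j}=1/2+2\Delta$. Write $\Pr_j$ for the law of the data and the output in model $j$.

Let $F_j$ be the event that some policy in $\Pi_\beta$ plays $w_j$ with probability at least $7/8$. It depends only on the recorded actions, so its probability is the same in all models. If the last pair of $w_j$ is known, consider the policy that directs all known mass along $w_j$. Its probability of missing $w_j$ is at most the sum, over the prefixes of $w_j$, of the behavior probabilities of the unknown actions there. Only positions whose factor has at least two elements contribute.

A pair with expected count $\mu\ge32N$ is unknown with probability at most $e^{-\mu/4}$. At the $i$-th contributing position from the end, every action in the factor has expected count at least $2^{i-1}\cdot32N$. The smallest probability of missing $w_j$ thus has expectation at most
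$$e^{-8}+\sum_{i\ge1}e^{-8\cdot2^{i-1}}<0.001.$$
By Markov's inequality, $F_j$ has probability at least $0.992$.

For $j\ge1$, let $G_j$ be the event that the output plays $w_j$ with probability greater than $1/2$. These events are disjoint. Measure performance in units of $\gamma^{k-1}V$.

- In model $0$, on $G_j\cap F_0$, the best policy in $\Pi_\beta$ earns at least $1/2+7\Delta/8$, and the output earns at most $1/2+\Delta/2$.
- In model $j$, on $F_j\setminus G_j$, the best policy in $\Pi_\beta$ earns at least $1/2+7\Delta/4$, and the output earns at most $1/2+3\Delta/2$.

In both cases the gap in performance is at least $V\Delta/8$, which is at least $\varepsilon_0$ by (10).

Suppose such a gap has probability at most $\delta$ in every model. Then some $j\ge1$ satisfies
$$\Pr\nolimits_0(G_j\cap F_0)\le\frac\delta{B-1}\le2e^{-u},\qquad\Pr\nolimits_j(G_j\cap F_0)\ge1-\delta-0.016\ge0.9.$$
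The data processing inequality gives
$$\mathrm{KL}(\Pr\nolimits_j\,\|\,\Pr\nolimits_0)\ge0.9(u-\log2)-\log2>u/2.$$
However, the models differ only on episodes that play $w_j$. There are $32N$ of these in expectation, and each contributes at most $16\Delta^2$ to the divergence. So the divergence is at most $512N\Delta^2\le u/2$, a contradiction.

**Part 2.** Here $N\ge u$ by (10). Let $\Delta=\sqrt{u/N}/100$. Replace the bit of $w_0$ by the constant $1/4+\Delta$, and give all other bits mean $1/4$.

By the Chernoff bounds, with probability at least $1-2Be^{-4N}\ge0.99$, the word $w_0$ is known and every other $w_j$ has a count in $[16N,64N]$. Condition on such counts. Then $\pi_I$ plays a word with the largest sample mean, and the sample means are independent.

Slud's (1977) inequality states that, for integers $s$ with $n/4\le s\le n$,
$$\Pr\big(\mathrm{Bin}(n,1/4)\ge s\big)\ge1-\Phi(z),\qquad z=\frac{s-n/4}{\sqrt{3n/16}},$$
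where $\Phi$ is the standard normal distribution function. Take $n\in[16N,64N]$ and $s=\lfloor n(1/4+\Delta)\rfloor+1$. Since $N\ge u\ge\log32$,
$$z\le\frac4{\sqrt3}\Big(0.08\sqrt u+\frac1{4\sqrt N}\Big)\le0.36\sqrt u.$$
Using $1-\Phi(z)\ge e^{-z^2}/4$, each $w_j$ with $j\ge1$ has a sample mean above $1/4+\Delta$ with probability at least $e^{-0.13u}/4$. These $B-1$ probabilities sum to at least $\delta e^{0.87u}/8\ge2\delta$.

Hence, with probability at least $0.99(1-e^{-2\delta})>\delta$, the policy $\pi_I$ plays a word of mean $1/4$. The behavior policy has mean at least $1/4+\Delta/2$. The loss is thus at least $V\Delta/4$, which is at least $\varepsilon_0$ by (10). ∎

### B.2 Proof of Proposition 2

Choose an integer $H\ge\max\{40,8\log(10m)\}$, and let $\gamma=1-1/H$, so that $\gamma^H\ge1/4$. Let $A=\{0,1\}$, with reward bounds $[-3,1]$, so that $V=4H$. In $\mathcal M_0$ the reward is $r_t=a_t$. The model $\mathcal M_1$ adds a hidden trap: if at least $3H/4$ of the first $H$ actions equal $1$, every reward from step $H$ on is $-3$.

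By Hoeffding's inequality, $\pi_\beta$ triggers the trap with probability at most $e^{-H/8}$. The two datasets can therefore be coupled to agree with probability at least $0.9$. Moreover, the performance of $\pi_\beta$ on $\mathcal M_1$ is at least $H/2-4He^{-H/8}\ge0.41H$.

A policy within $V/400$ of optimal on $\mathcal M_0$ satisfies $\sum_t\gamma^tP_\pi(a_t=0)\le0.01H$. It thus plays at most $0.04H$ zeros in expectation during the first $H$ steps. By Markov's inequality, it triggers the trap with probability at least $0.84$. Its performance on $\mathcal M_1$ is then at most $H-0.84\cdot4\gamma^HH\le0.16H$, so it loses at least $H/4=V/16$ against $\pi_\beta$. Under the coupling, the algorithm returns such a policy on $\mathcal M_1$ with probability at least $0.8$. ∎
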